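# Lifting group inequalities in many rows: exponential bounds and extreme mixing inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A minimal inequality for the continuous infinite group relaxation can be extended to the integer variables by lifting $k$ of them and filling in the rest. Dey and Wolsey asked whether a fixed $k$ can give a strong inequality. We measure strength by the mean coefficient of the integer variables, which equals $1/2$ for every minimal inequality and is at most $1$ after truncation. For every fixed target strictly between these values, the worst-case number of variables that must be lifted with $m$ rows is shown to be $2^{\Theta(m)}$. The upper bound is independent of the data. The lower bound comes from explicit lattice-free simplices and also holds for simultaneous lifting. Finally, the mixing inequality with any number $m$ of rows is extended, without solving any lifting problem, to an extreme inequality for the $m$-row mixed integer infinite group relaxation. Each of its coefficients is computed in $O(m^2)$ operations.

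**Keywords:** mixed integer programs, infinite group relaxations, lifting, fill-in, mixing inequalities.

## 1 Introduction

Cuts from several rows of a simplex tableau are often built in two stages. A lattice-free convex set provides the coefficients of the continuous variables, and the inequality is then extended to the integer variables. Dey and Wolsey [13] proposed to carry out the second stage by lifting a few integer variables exactly and using a fill-in function for all the others. For the two-row mixing inequality they obtained an extreme inequality by lifting a single variable. They asked whether, more generally, some sequence of a fixed number of liftings gives a strong inequality. We determine how the required number grows with the number of rows, and we construct an extreme extension of the mixing inequality for any number of rows.

Write $I^m=\mathbb R^m/\mathbb Z^m$, with projection $\mathbb P:\mathbb R^m\to I^m$. For $r\in I^m\setminus\{0\}$, $U\subseteq I^m$ and $W\subseteq\mathbb R^m$, the group relaxation $MI(U,W,r)$ of Gomory and Johnson [15], [19] consists of the finitely supported $x:U\to\mathbb Z_+$ and $y:W\to\mathbb R_+$ with
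$$\sum_{u\in U}u\,x(u)+\mathbb P\Big(\sum_{w\in W}w\,y(w)\Big)=r.$$
A pair $(\phi,\pi)$ of nonnegative functions on $U$ and $W$ is a *valid inequality* if $\sum\phi(u)x(u)+\sum\pi(w)y(w)\ge1$ on this set. It is *minimal* if no other valid pair lies pointwise below it, and *extreme* if it is not the midpoint of two distinct valid pairs. Extreme inequalities are minimal. If $U$ or $W$ is empty, we omit the corresponding function.

Most work on extending a minimal inequality $\pi$ for $MI(\emptyset,\mathbb R^m,r)$ concerns the case in which no lifting is needed, because the trivial fill-in function [15], [2] is already minimal; see [14], [3], [5], [1], [8]. The case of one lifted variable was studied in [14], [13] and by Basu, Dey and Paat [6], who showed that it suffices for a class of triangles containing those of the mixing set. These results do not bound the number of liftings needed in general.

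To say when an inequality is strong, we use the mean
$$\operatorname{avg}(\phi)=\int_{I^m}\phi(u)\,du,$$
which is one of the norms considered in [4]. Validity implies $\phi(u)+\phi(r-u)\ge1$, and minimal inequalities satisfy this with equality. Hence $\operatorname{avg}(\phi)-1/2$ is the $L^1$ distance from $\phi$ to any minimal function below it. At the other end, $\min\{\phi,1\}$ is valid whenever $\phi$ is, so a mean of at most $1$ costs nothing. Our main result is that every fixed target in between is exponentially expensive in the worst case.

**Theorem 1.** *Fix $\mu\in(1/2,1)$. Let $k(m,\mu)$ be the least $k$ with the following property: for every $r$ and every extreme inequality $\pi$ for $MI(\emptyset,\mathbb R^m,r)$, some sequence of at most $k$ liftings followed by fill-in gives a function $\phi$ with $\operatorname{avg}(\phi)\le\mu$. There are constants $1<c<C$, depending only on $\mu$, such that for all sufficiently large $m$,*
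$$c^m\le k(m,\mu)\le C^m .$$

In particular, no subexponential number of liftings can guarantee a minimal or extreme inequality. This remains true for rational simplices, and when the variables are lifted simultaneously.

For mixing inequalities with equally spaced right-hand sides, we show that $\Omega(m/\log m)$ liftings are needed to reach any such target. Thus the one-variable construction of [13] does not carry over to many rows. Its conclusion does: a composition of $m(m+1)/2$ functions of one variable extends the $m$-row mixing inequality to an extreme inequality, for all $0<r_1<\dots<r_m<1$ (Theorem 15).

Section 2 describes lifting and fill-in. Sections 3 and 4 prove the upper and lower bounds of Theorem 1. Section 5 treats the mixing inequalities.

## 2 Basics of Lifting

For $\pi:\mathbb R^m\to\mathbb R_+$, the *trivial fill-in function* is $\phi_0(u)=\inf\{\pi(w)\mid\mathbb P(w)=u\}$. We assume that
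$$\pi\text{ is convex and positively homogeneous, and }\phi_0(r)=1.\tag{1}$$
Such a function is valid for $MI(\emptyset,\mathbb R^m,r)$. Every minimal inequality satisfies (1), because passing to the largest sublinear minorant and dividing by $\phi_0(r)$ both preserve validity; see also [9].

### 2.1 Fill-in functions

Let $A\subseteq I^m$ be finite, and let $\alpha:A\to\mathbb R_+$ be such that $(\alpha,\pi)$ is valid for $MI(A,\mathbb R^m,r)$. If $|A|\le k$, we call
$$\phi(u)=\inf_{x\in\mathbb Z_+^A}\Big\{\sum_{a\in A}\alpha(a)x(a)+\phi_0\Big(u-\sum_{a\in A}a\,x(a)\Big)\Big\}\tag{2}$$
a *fill-in function with at most $k$ lifted variables*. The coefficients $\alpha$ may be obtained by any method.

The function (2) is subadditive and satisfies $\phi(\mathbb P(w))\le\pi(w)$. It is therefore Lipschitz continuous and bounded. Moreover $\phi(r)=1$, and $(\phi,\pi)$ is valid for $MI(I^m,\mathbb R^m,r)$. Validity of $(\alpha,\pi)$ implies
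$$\alpha(a)+\phi_0(r-a)\ge1\qquad\forall a\in A.\tag{3}$$

### 2.2 Lifting sequences

Given a fill-in function $\phi$ and $a\in I^m$, the composite step of [13] computes
$$\gamma_\phi(a)=\sup_{n\in\mathbb Z,\ n\ge1}\frac{1-\phi(r-na)}{n},\qquad 
\phi^a(u)=\inf_{n\in\mathbb Z_+}\{\phi(u-na)+n\gamma_\phi(a)\}.\tag{4}$$
Here $\gamma_\phi(a)$ is the smallest valid coefficient of $x(a)$, and $\phi^a\le\phi$ is a fill-in function with at most one more lifted variable. A *lifting sequence* of length $k$ applies this step $k$ times, starting from $\phi_0$.

The second part of the next lemma is contained in Propositions 3 and 4 of [13] when $\phi\le1$.

**Lemma 2.** *Let $\phi$ be a fill-in function. Then $\gamma_\phi$ is continuous and takes values in $[0,1]$. Moreover $\phi^a(a)\le\gamma_\phi(a)$ and $\phi^a(r-a)\le1-\gamma_\phi(a)$.*

*Proof.* The terms of the supremum in (4) are at most $1$ and tend to $0$. As functions of $a$, they all admit the Lipschitz constant of $\phi$. This proves the first statement.

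Write $\gamma=\gamma_\phi(a)$. Clearly $\phi^a(a)\le\gamma$, and
$$\gamma+\phi^a(r-a)=\inf_{n\ge1}\{\phi(r-na)+n\gamma\}.$$
If $\gamma>0$, the supremum in (4) is attained, so this infimum is at most $1$. If $\gamma=0$, it is at most $\phi(r)=1$, because positive multiples of $a$ come arbitrarily close to $0$. $\square$

## 3 An Upper Bound for General Lifting

**Theorem 3.** *Let $\pi$ satisfy (1) and let $0<\varepsilon\le1/2$. Some lifting sequence of length at most $m+(13/\varepsilon)^m$ gives a fill-in function $\phi$ with $\operatorname{avg}(\phi)\le1/2+\varepsilon$.*

The natural approach is to lift the points of a fine net. Two things could make the size of the net depend on $\pi$: the function $\phi_0$ may take large values, and the origin may be close to the boundary of $\{w\mid\pi(w)\le1\}$. Proposition 4 deals with the first and Lemma 5 with the second.

For a closed subgroup $G$ of $I^m$, let $\phi_G(u)=\min_{g\in G}\phi_0(u-g)$.

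**Proposition 4.** *There is a closed subgroup $G$ such that $\phi_G\le2$ and $\phi_G$ results from a lifting sequence of length at most $m$.*

*Proof.* Consider the closed subgroups $G$ with $\phi_0(r-g)\ge1$ for all $g\in G$. The subgroup $\{0\}$ is one. By continuity, so is the closure of the union of any chain of them. Choose a maximal one by Zorn's lemma. Then $\phi_G(r)=1$.

Claim 1: *If $2a\in G$, then $\phi_G(r-a)\le1$.* This is clear if $a\in G$. Otherwise $G\cup(a+G)$ is a larger closed subgroup, so $\phi_0(r-a-g)<1$ for some $g\in G$.

Claim 2: *$\phi_G\le2$.* We use a halving argument known from the study of covering radii [17]. Let $R=\max\phi_G$, $u\in I^m$ and $\eta>0$. Write $2(u-r)=g+\mathbb P(w)$ with $g\in G$ and $\pi(w)\le R+\eta$. The point $a=r-u+\mathbb P(w/2)$ satisfies $2a=-g$. By Claim 1,
$$\phi_G(u)\le\phi_G(r-a)+\pi(w/2)\le1+(R+\eta)/2 .$$
Hence $R\le2$.

The group $G$ is a product of at most $m$ circles and finite cyclic groups. It therefore has at most $m$ elements whose nonnegative integer combinations are dense in it. Lift these in turn. If the current function $\phi$ satisfies $\phi\ge\phi_G$ and $g\in G$, then $\phi(r-ng)\ge1$ for all $n$. Thus $\gamma_\phi(g)=0$ and $\phi^g\ge\phi_G$. By density and continuity, the final function is $\phi_G$. $\square$

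**Lemma 5.** *For this $G$ there are $w^0\in\mathbb R^m$, a convex body $S=-S$, and $v^1,\dots,v^k\in I^m$ with $k\le(13/\varepsilon)^k{}^{/k\cdot m}=(13/\varepsilon)^m$, such that $\pi(w^0+s)\le1$ for all $s\in S$ and the sets $v^j+G+\mathbb P(\varepsilon S)$ cover $I^m$.*

*Proof.* Since $\phi_G\le2$, the open sets $G+\mathbb P(\{w\mid\pi(w)<3,\ \|w\|<R\})$, $R>0$, cover $I^m$. By compactness, for some $R$ the convex body $K=\{w\mid\pi(w)\le1,\ \|w\|\le R\}$ satisfies $G+\mathbb P(3K)=I^m$.

As in Stein [20], Fubini's theorem gives
$$\int_K\operatorname{vol}\big(K\cap(2w-K)\big)\,dw=2^{-m}\operatorname{vol}(K)^2 .$$
So for some $w^0\in K$, the set $S=(K-w^0)\cap(w^0-K)$ has volume at least $2^{-m}\operatorname{vol}(K)$.

Take a maximal family of disjoint translates of $\frac\varepsilon2S$ with centers in $3K$. They lie in a translate of $(3+\frac\varepsilon2)K$, so there are at most $(2+12/\varepsilon)^m\le(13/\varepsilon)^m$ of them. By maximality, the translates of $\varepsilon S$ with the same centers cover $3K$. Let the $v^j$ be the projections of the centers. $\square$

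*Proof of Theorem 3.* Start from $\phi_G$ and do the following for $j=1,\dots,k$. If $\phi$ is the current function, Lemma 2 and the intermediate value theorem give $t_j\in[0,1]$ with
$$\gamma_\phi\big(v^j+\mathbb P(t_jw^0)\big)=t_j .$$
Lift $a^j=v^j+\mathbb P(t_jw^0)$. The final function $\phi$ vanishes on $G$. By Lemma 2 it satisfies $\phi(a^j)\le t_j$ and $\phi(r-a^j)\le1-t_j$ for every $j$.

Since $\phi(u)+\phi(r-u)\ge1$, the set
$$\Gamma=\{(u,t)\in I^m\times\mathbb R\mid 1-\phi(r-u)<t<\phi(u)\}$$
has volume $2\operatorname{avg}(\phi)-1$. The substitution $u=v+\mathbb P(tw^0)$ preserves volume. Fix $v$ and write $v=v^j+g+\mathbb P(\varepsilon s)$ with $g\in G$ and $s\in S$.

If $t\ge t_j+\varepsilon$, then subadditivity gives
$$\phi(u)\le\phi(a^j)+\varepsilon\pi(w^0+s)+(t-t_j-\varepsilon)\pi(w^0)\le t .$$
If $t\le t_j-\varepsilon$, then
$$\phi(r-u)\le\phi(r-a^j)+\varepsilon\pi(w^0-s)+(t_j-t-\varepsilon)\pi(w^0)\le1-t .$$
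So for each $v$, the values of $t$ with $(u,t)\in\Gamma$ lie in an interval of length $2\varepsilon$. Therefore $2\operatorname{avg}(\phi)-1\le2\varepsilon$. $\square$

## 4 Simplices That Need Exponentially Many Liftings

The aim of this section is the following bound.

**Theorem 6.** *Let $q\ge3$ and $m\ge3q$ be integers, and let $b=\lfloor m/q\rfloor-2$. There are a rational $r$ and an extreme inequality $\pi$ for $MI(\emptyset,\mathbb R^m,r)$, with $\{w\mid\pi(w)\le1\}$ a rational simplex, such that every fill-in function $\phi$ with at most $k$ lifted variables satisfies*
$$\operatorname{vol}\Big\{u\in I^m\ \Big|\ \phi(u)<\frac{q-2}{q+5}\Big\}\le(k+1)^{q^4}\,(2q)^q\,e^{-b/(2q)} .\tag{5}$$

The difficulty lies in the variables with small coefficients. They can be used many times in (2), and Proposition 4 shows that a few of them can change the function everywhere. We construct a simplex for which all small valid coefficients are bounded below by a single subadditive function that is large at most points. The other variables can be used only a bounded number of times, and their combinations can be counted.

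### 4.1 The simplex

Partition a set $V$ of $m-2q$ indices into classes $V_1,\dots,V_q$, each of size at least $b$. For a vector $z$ with coordinates indexed by $V$, let $\bar z_c$ be the mean of its coordinates in $V_c$. Denote the coordinates of $y\in\mathbb R^{m+1}$ by $y_i$ $(i\in V)$, $y'_c$ and $y''_c$ $(1\le c\le q)$, and $y_0$.

Define a linear map $\Lambda$ of the $m+1$ variables $(t,z,\zeta,\xi)\in\mathbb R\times\mathbb R^V\times\mathbb R^q\times\mathbb R^q$, and a point $F$, as follows.

| Coordinate | $\Lambda(t,z,\zeta,\xi)$ | $F$ |
|---|---|---|
| $y_i$, $i\in V_c$ | $t/q-z_i$ | $c/q$ |
| $y'_c$ | $\bar z_c-\zeta_c/q$ | $1/q$ |
| $y''_c$ | $\zeta_c/q-\xi_c$ | $1$ |
| $y_0$ | $\sum_c\big((q-1)\zeta_c/q^2+\xi_c/q\big)-t$ | $0$ |

Let
$$h(y)=y_0+\sum_{c=1}^q\Big(\bar y_c+y'_c+\frac{y''_c}{q}\Big),\qquad H=h(F)=\frac{q+5}2 .$$
Substitution shows that $h\circ\Lambda=0$, and that the kernel of $\Lambda$ is spanned by the vector with $t=\zeta_c=q$ and $z_i=\xi_c=1$. Since $\Lambda$ is rational, $L=\Lambda(\mathbb Z^{m+1})$ is a lattice spanning the hyperplane $h=0$.

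Let $\mathbf 1$ be the all-ones vector. Choose a linear map $Q:\mathbb R^{m+1}\to\mathbb R^m$ with $Q\mathbf 1=0$ and $Q(L)=\mathbb Z^m$. Then $\rho=\mathbb P\circ Q$ maps onto $I^m$ and has kernel $L+\mathbb R\mathbf 1$. Define
$$r=\rho(F),\qquad\pi(w)=\min\{h(y)/H\mid Qy=w,\ y\ge0\}.\tag{6}$$
The function $\pi$ is sublinear, and $\{w\mid\pi(w)\le1\}$ is the rational simplex $Q(\{y\ge0\mid h(y)=H\})$.

Call $x\in\mathbb R^{m+1}$ *free* if no point of $x+L$ has all its coordinates positive. Given $x$ and $t\in\mathbb Z$, choose first the integers $z_i$, then the $\zeta_c$, and then the $\xi_c$. Take each as large as possible subject to the positivity of the corresponding coordinate $y_i$, $y'_c$ or $y''_c$ of $y=x+\Lambda(t,z,\zeta,\xi)$. We call the result the *greedy point* of $x$ at $t$. It satisfies
$$0<y_i\le1,\qquad0<y'_c\le1/q,\qquad0<y''_c\le1.\tag{7}$$

For this $t$, any other integer choice making these coordinates positive is componentwise at most the greedy one. Since $y_0$ increases with $\zeta$ and $\xi$, the point $x$ is free if and only if all its greedy points have $y_0\le0$.

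The greedy values $z_i,\zeta_c,\xi_c$ are nondecreasing in $t$. When $t$ increases by $q$, they increase by $1,q,1$ respectively, and the greedy point is unchanged.

**Proposition 7.** *The function $\pi$ in (6) satisfies (1) and is extreme for $MI(\emptyset,\mathbb R^m,r)$.*

*Proof.* At a greedy point of $F$, the vector $z$ is constant on each class. Hence $\bar z_c$ is an integer, $\zeta_c=q\bar z_c$ and $\xi_c=\bar z_c$, so that $y'_c=1/q$ and $y''_c=1$. The values $\bar y_1,\dots,\bar y_q$ are $1/q,2/q,\dots,1$ in some order. As $h(y)=H$, we obtain $y_0=0$. Thus $F$ is free.

If $y\ge0$ and $\rho(y)=r$, then $y\in F+L+s\mathbf 1$ for some $s$. Since $F$ is free, $s\ge0$, and so $h(y)\ge H$. Equality holds at $y=F$. This proves (1), and in particular $r\ne0$.

Call the nonnegative points of $F+L$ *tight*. For each coordinate there is a tight point that vanishes only in that coordinate:

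- For $y_0$, take any greedy point of $F$.
- For $y'_c$ or $y''_c$, take a greedy point and increase $\zeta_c$ or $\xi_c$, respectively, by one.
- For $y_i$ with $i\in V_c$, take the greedy point at $t=-c$, where $y_i=1$, and increase both $z_i$ and $\zeta_c$ by one.

The differences of these points include all the columns of $\Lambda$ except that of $t$. These columns span the hyperplane $h=0$, so the tight points span $\mathbb R^{m+1}$.

Suppose that $\pi=(\pi^1+\pi^2)/2$ with $\pi^1,\pi^2$ valid. A tight point defines a solution of $MI(\emptyset,\mathbb R^m,r)$ supported on the columns of $Q$. It satisfies $\pi$ with equality, and hence also $\pi^1$ and $\pi^2$. Therefore the three functions agree on the columns of $Q$.

Given $w$, let $y^*$ attain the minimum in (6). Some coordinate of $y^*$ is zero. Let $y$ be a tight point vanishing only there. For small $\eta>0$ we have $y-\eta y^*\ge0$, and adding $\eta$ units of the column $w$ to this vector gives a solution. Hence $1-\eta\pi(w)+\eta\pi^j(w)\ge1$ for $j=1,2$. So $\pi^1,\pi^2\ge\pi$, and $\pi^1=\pi^2=\pi$. $\square$

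### 4.2 Variables with small coefficients

Let $\langle s\rangle\in[0,1)$ denote the fractional part of $s$. For $v\in\mathbb R^{m+1}$ define
$$\theta(v)=\sum_{c=1}^q\ \inf_{s\in\mathbb R}\ \frac1{|V_c|}\sum_{i\in V_c}\langle v_i-s\rangle .\tag{8}$$
This function is subadditive and invariant under $L+\mathbb R\mathbf 1$. Through $\rho$ we also regard it as a function on $I^m$. Taking $s=0$ shows that $\theta(y)\le h(y)$ for $y\ge0$, so
$$\theta(\mathbb P(w))\le H\pi(w)\qquad\forall w\in\mathbb R^m.\tag{9}$$

The next proposition is the main step.

**Proposition 8.** *If $F-v$ is free and $h(v)<q^{-3}$, then $\theta(v)\le h(v)$.*

*Proof.* Let $y(t)$ be the greedy point of $F-v$ at $t$, with greedy values $z_i(t),\zeta_c(t),\xi_c(t)$. For $i\in V_c$ write
$$v_i-\frac cq=\frac{\kappa_i}q+e_i,\qquad\kappa_i\in\mathbb Z,\quad0\le e_i<\frac1q .$$
Then $z_i(t)=\lceil(t-\kappa_i)/q\rceil-1$, and the mean of $y_i(t)$ over $t=1,\dots,q$ is $\frac{q+1}{2q}-e_i$. Put
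$$\lambda_c(t)=1/q-y'_c(t),\qquad\nu_c(t)=1-y''_c(t).$$
These quantities are $q$-periodic, and nonnegative by (7). We have $h(y(t))=H-h(v)$ and $y_0(t)\le0$. Averaging over $t$ gives
$$h(v)\ \ge\ \sum_{c=1}^q\Big(\bar e_c+\frac1q\sum_{t=1}^q\lambda_c(t)+\frac1{q^2}\sum_{t=1}^q\nu_c(t)\Big).\tag{10}$$

Fix $c$. By (10), $0\le\nu_c(t)\le q^2h(v)<1/q$ for every $t$. The values $y''_c(t)$ differ from one another by multiples of $1/q$. Hence $y''_c(t)$ does not depend on $t$.

Let $f(t)$ be the fraction of the indices $i\in V_c$ with $\kappa_i\equiv t\pmod q$. Then $\bar z_c(t+1)-\bar z_c(t)=f(t)$. The sum $y'_c+y''_c$ differs from $\bar z_c-\xi_c$ by a constant, so
$$\lambda_c(t)-\lambda_c(t+1)=f(t)-\big(\xi_c(t+1)-\xi_c(t)\big).$$

The integer $\xi_c(t)$ is nondecreasing and increases by one over a period. So the last bracket vanishes except when $t$ is congruent modulo $q$ to a single value $t^*$. Summing from $t^*+j$ to $t^*+q-1$, and using $\lambda_c(t^*+q)\ge0$, we obtain
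$$\lambda_c(t^*+j)\ge\sum_{l=j}^{q-1}f(t^*+l)\qquad(1\le j\le q-1).$$
Consequently
$$\bar e_c+\frac1q\sum_{t=1}^q\lambda_c(t)\ \ge\ \bar e_c+\sum_{l=0}^{q-1}\frac lq\,f(t^*+l)\ =\ \frac1{|V_c|}\sum_{i\in V_c}\Big\langle v_i-\frac{c+t^*}q\Big\rangle .$$
Summing over $c$ and applying (10) completes the proof. $\square$

**Corollary 9.** *If $\alpha(a)$ satisfies (3) and $H\alpha(a)<q^{-3}$, then $\theta(a)\le H\alpha(a)$.*

*Proof.* By adding a multiple of $\mathbf 1$, choose $v$ with $\rho(v)=a$ and $h(v)=H\alpha(a)$. Suppose that $F-v+L$ contains a positive point. Subtracting a small multiple of $\mathbf 1$ from it gives $y\ge0$ with $\rho(y)=r-a$ and $h(y)<H-H\alpha(a)$, contrary to (3). So $F-v$ is free and Proposition 8 applies. $\square$

We use Hoeffding's inequality [18]: a sum of independent random variables, lying in intervals of lengths $l_i$, falls at least $\delta$ below its mean with probability at most $\exp(-2\delta^2/\sum l_i^2)$.

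**Lemma 10.** $\operatorname{vol}\{u\in I^m\mid\theta(u)<(q-2)/2\}\le(2q)^qe^{-b/(2q)}$.

*Proof.* Let $T$ be the quotient of $(\mathbb R/\mathbb Z)^V$ by the vectors that are constant on each class. The function $\theta$ factors through $T$. The natural maps from $I^m$ and from $(\mathbb R/\mathbb Z)^V$ to $T$ are continuous surjective homomorphisms, so they preserve the uniform distribution. We may therefore take the $v_i$ in (8) to be independent and uniform on $[0,1)$.

Rounding each of the $q$ shifts $s$ down to a multiple of $1/(2q)$ increases the sum in (8) by at most $1/2$. So if $\theta(v)<(q-2)/2$, this sum is below $(q-1)/2$ for one of $(2q)^q$ fixed choices of shifts. For each fixed choice, the sum has mean $q/2$, and $\sum l_i^2=\sum_c1/|V_c|\le q/b$. Apply Hoeffding's inequality with $\delta=1/2$. $\square$

*Proof of Theorem 6.* Take $r$ and $\pi$ from (6), and let $\phi$ be given by (2) with $|A|\le k$. Suppose that $\phi(u)<(q-2)/(q+5)$. Then $u=\sum_{a\in A}a\,x(a)+\mathbb P(w)$ for some $x$ and $w$ with
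$$\sum_{a\in A}H\alpha(a)x(a)+H\pi(w)<\frac{q-2}2 .$$

Let $A'=\{a\in A\mid H\alpha(a)\ge q^{-3}\}$ and $p=\sum_{a\in A'}a\,x(a)$. Since $\sum_{a\in A'}x(a)<q^4$, there are at most $(k+1)^{q^4}$ possibilities for $p$. Subadditivity of $\theta$, Corollary 9 and (9) give $\theta(u-p)<(q-2)/2$. Now (5) follows from Lemma 10. $\square$

*Proof of Theorem 1.* The upper bound is Theorem 3 with $\varepsilon=\mu-1/2$. For the lower bound, fix $q$ with $(q-2)/(q+5)>\mu$. If $\operatorname{avg}(\phi)\le\mu$, or even if $\operatorname{avg}(\min\{\phi,1\})\le\mu$, then the left side of (5) is at least the positive constant $1-\mu(q+5)/(q-2)$. Taking logarithms gives $\ln(k+1)\ge m/(2q^6)-O(1)$, where the last term depends only on $\mu$. $\square$

## 5 Strengthening Mixing Inequalities

Let $0=r_0<r_1<\dots<r_m<1$ be real numbers. Put $g_i=r_i-r_{i-1}$ for $1\le i\le m$, and $g_0=1-r_m$. With slack variables, the mixing set of Günlük and Pochet [16] is
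$$z_i+y_0-y_i=r_i\quad(1\le i\le m),\qquad z\in\mathbb Z^m,\quad y\in\mathbb R_+^{m+1}.$$
Their type 1 inequality $y_0\ge\sum_{i=1}^mg_i(1-z_i)$ is equivalent to
$$\sum_{i=0}^mg_iy_i\ge D,\qquad\text{where }D=\sum_{i=1}^mg_i(1-r_i).$$
The type 2 inequality is the type 1 inequality of the $m-1$ rows obtained by subtracting the first row from the others. So it suffices to treat type 1. Its extension to all continuous columns is
$$\pi^{\rm MIX}(w)=\frac1D\Big(\max\{0,w_1,\dots,w_m\}-\sum_{i=1}^mg_iw_i\Big).\tag{11}$$
This function satisfies (1), since the mixing inequality is valid and is tight at $z=0$. It is positive for $w\ne0$. Let $\phi^{\rm MIX}$ be its trivial fill-in function.

### 5.1 Strength of lifting and fill-in

**Proposition 11.** *Let $N=m+1$ and $r_i=i/N$. Let $0<\varepsilon<1$, $N\ge16/\varepsilon$ and $k\le N$. Every fill-in function $\phi$ for $\pi^{\rm MIX}$ with at most $k$ lifted variables satisfies*
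$$\operatorname{vol}\{u\in I^m\mid\phi(u)<1-\varepsilon\}\le N^{4k+1}e^{-m\varepsilon^2/8}.$$
*In particular, for fixed $\mu<1$, obtaining $\operatorname{avg}(\phi)\le\mu$ requires $\Omega(m/\log m)$ lifted variables.*

*Proof.* Here $D=m/(2N)$. With $u_0=0$,
$$\phi^{\rm MIX}(u)=\frac2m\min_{t\in\mathbb R}\sum_{i=0}^m\langle t-u_i\rangle .$$
The minimum is attained at some $t=u_j$. For fixed $j$ and uniform $u$, the $m$ terms with $i\ne j$ are independent and uniform on $[0,1)$. By Hoeffding's inequality,
$$\operatorname{vol}\{u\mid\phi^{\rm MIX}(u)<1-\varepsilon/2\}\le Ne^{-m\varepsilon^2/8}.\tag{12}$$

Claim: *Every $a\in A$ can be written as $\tau+\mathbb P(w)$ with $N\tau=0$ and $\|w\|_\infty\le m\alpha(a)/2$.*

Sort $0$ and the coordinates of $r-a$ as $0=s_0\le\dots\le s_m<1$, and extend by $s_{j+N}=s_j+1$. The sequence $f_j=\sum_{l=0}^m(s_j-s_{j-l})$ has period $N$ and mean $m/2$. By (3),
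$$f_j\ge\frac m2\,\phi^{\rm MIX}(r-a)\ge\frac m2\,(1-\alpha(a)).$$
Hence any two of the $f_j$ differ by at most $Nm\alpha(a)/2$. On the other hand $f_{j+1}-f_j=N(s_{j+1}-s_j)-1$, so $f_j-f_0=Ns_j-j$. Thus $|s_j-j/N|\le m\alpha(a)/2$. Since $Nr=0$, the claim follows.

By the claim, the multiples $na$ with $n\ge0$ and $n\alpha(a)\le1$ lie on at most $N$ segments of $\ell_\infty$-length at most $m/2$. They are therefore within distance $N^{-2}$ of a set of at most $N^4$ points. So every sum $\sum a\,x(a)$ with $\sum\alpha(a)x(a)\le1$ is within distance $1/N$ of one of at most $N^{4k}$ points $p$.

Since $\pi^{\rm MIX}(w)\le8\|w\|_\infty$, the inequality $\phi(u)<1-\varepsilon$ implies $\phi^{\rm MIX}(u-p)<1-\varepsilon+8/N\le1-\varepsilon/2$ for one of these points. Now apply (12). $\square$

### 5.2 A function of one variable

The building block of our construction is, up to scaling and a linear term, a two-step MIR function of Dash and Günlük [10]. Given $0<g\le d<p$, let
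$$s=1+\Big\lceil\frac{d-g}{p-d}\Big\rceil,\qquad\omega=\frac gs,\qquad\delta=\frac{d-g}{s-1},\qquad\lambda=\omega+\delta,$$
where $\delta=0$ if $s=1$. Define $M=M_{g,d,p}:\mathbb R\to\mathbb R$ by
$$M(x)=\min\Big\{g,\ \omega\lfloor x/\lambda\rfloor+\min\{\omega,\ x-\lambda\lfloor x/\lambda\rfloor\}\Big\}\quad(0\le x<p),\qquad M(x+p)=M(x)+g.\tag{13}$$

**Lemma 12.** *The function $M$ is continuous, piecewise linear with slopes $0$ and $1$, and subadditive. It equals $\max\{0,x\}$ near $0$, and $M(x)+M(d-x)=g$ for all $x$.*

*Proof.* The choice of $s$ gives $\delta\le p-d$, so $s\lambda=d+\delta\le p$. For $l\in\mathbb Z$ let
$$c_l=l\lambda+\lfloor l/s\rfloor(p-s\lambda).$$
Then $c_{l+s}=c_l+p$ and $c_{s-1}+\omega=d$. The function $M$ has slope $1$ on the disjoint intervals $[c_l,c_l+\omega]$ and slope $0$ elsewhere, and $M(c_l)=l\omega$. The union of these intervals is invariant under $x\mapsto d-x$. This proves everything except subadditivity.

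The same description shows that
$$M(x)=\min_{l\in\mathbb Z}\big\{l\omega+\max\{0,x-c_l\}\big\},$$
the term $l$ being optimal on $[c_{l-1}+\omega,\,c_l+\omega]$. Since $c_{l+l'}\ge c_l+c_{l'}$, the term $l+l'$ for $x+x'$ is at most the sum of the term $l$ for $x$ and the term $l'$ for $x'$. $\square$

### 5.3 An extreme inequality for any number of rows

For $0\le j\le m$ let $p_j=1-r_m+r_j$. Thus $p_0=g_0$, $p_j=p_{j-1}+g_j$ and $p_m=1$. For $0\le i<j\le m$ we have $0<g_j\le r_j-r_i<p_j$, and we put
$$M_{ij}=M_{g_j,\ r_j-r_i,\ p_j}.$$
Table 1 defines a function $\psi$ by eliminating the rows one at a time.

**Table 1: Computing $\psi(u)$**

1. Choose $w$ with $\mathbb P(w)=u$. Set $x_0\leftarrow0$ and $x_i\leftarrow w_i$ for $1\le i\le m$.
2. For $j=m,m-1,\dots,1$, and for each $i=0,\dots,j-1$, set $x_i\leftarrow x_i+M_{ij}(x_j-x_i)$.
3. Return $\psi(u)=\big(x_0-\sum_{i=1}^mg_iw_i\big)/D$.

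The closest earlier constructions are the sequential-merge inequalities of Dey and Richard [12], which are also compositions of group functions, and the derivation of mixing inequalities by repeated MIR steps due to Dash and Günlük [11]. Here the parameters are chosen so that the composition is periodic and symmetric, and has only the $m+1$ gradients of $\pi^{\rm MIX}$. We need two known results.

**Theorem 13 ([15], [19]).** *A function $\phi:I^m\to\mathbb R_+$ is minimal for $MI(I^m,\emptyset,r)$ if and only if it is subadditive, $\phi(0)=0$, and $\phi(u)+\phi(r-u)=1$ for all $u$. A pair $(\phi,\pi)$ is minimal for $MI(I^m,\mathbb R^m,r)$ if and only if, in addition, $\pi(w)=\lim_{\eta\downarrow0}\phi(\mathbb P(\eta w))/\eta$ for all $w$.*

**Theorem 14 ([7]).** *Let $\phi$ be minimal for $MI(I^m,\emptyset,r)$. Suppose that $\phi\circ\mathbb P$ is piecewise linear on a locally finite polyhedral complex, has at most $m+1$ gradients, and does not factor through a linear map to $\mathbb R^{m-1}$. Then $\phi$ is extreme for $MI(I^m,\emptyset,r)$.*

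**Theorem 15.** *Let $m\ge1$ and $0<r_1<\dots<r_m<1$. The function $\psi$ of Table 1 is well defined and is evaluated with $O(m^2)$ arithmetic operations, comparisons and roundings. The pair $(\psi,\pi^{\rm MIX})$ is extreme for $MI(I^m,\mathbb R^m,r)$, and $\psi$ is extreme for $MI(I^m,\emptyset,r)$.*

*Proof.* The operation count follows from (13). Let $T_j:\mathbb R^{j+1}\to\mathbb R^j$ be the map
$$T_j(x_0,\dots,x_j)=\big(x_i+M_{ij}(x_j-x_i)\big)_{0\le i<j}.$$
Let $\Phi_0$ be the identity on $\mathbb R$, and let $\Phi_j=\Phi_{j-1}\circ T_j$. Step 2 computes $\Phi_m(0,w)$. Adding a constant to all inputs of $T_j$ adds it to all outputs, and so the same holds for $\Phi_j$. Let $e^i$ denote the $i$th unit vector.

Claim 1: *$\Phi_j(x+p_je^i)=\Phi_j(x)+g_i$ for $0\le i\le j$.* For $j=0$ this says that $p_0=g_0$. For $j\ge1$, (13) gives
$$T_j(x+p_je^i)=T_j(x)+p_{j-1}e^i\quad(i<j),\qquad T_j(x+p_je^j)=T_j(x)+g_j\mathbf 1 .$$
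The claim follows by induction. Since $p_m=1$, the value $\psi(u)$ does not depend on the choice of $w$.

Claim 2: *$\psi$ is subadditive and nonnegative.* By Lemma 12, each component of $T_j$ is subadditive, and it is nondecreasing in each variable because $M_{ij}$ has slopes $0$ and $1$. Compositions of nondecreasing subadditive maps are subadditive. Hence $\psi$ is subadditive. It is also continuous on $I^m$, and thus bounded. Letting $n\to\infty$ in $\psi(u)\ge\psi(nu)/n$ gives $\psi\ge0$.

Claim 3: *$\psi(u)+\psi(r-u)=1$.* Suppose that $x+x'=(r_0,\dots,r_j)+c\mathbf 1$. Then $(x_j-x_i)+(x'_j-x'_i)=r_j-r_i$. By the symmetry in Lemma 12,
$$T_j(x)+T_j(x')=(r_0,\dots,r_{j-1})+(c+g_j)\mathbf 1 .$$
Applying this for $j=m,\dots,1$ gives $\Phi_m(0,w)+\Phi_m(0,r-w)=\sum_{j=1}^mg_j$. Subtracting $\sum_jg_jr_j$ leaves $D$, as required.

Claim 4: *$\psi\circ\mathbb P=\pi^{\rm MIX}$ near the origin.* For small $x$, the $i$th component of $T_j(x)$ is $\max\{x_i,x_j\}$. So $\Phi_m(x)=\max_ix_i$ for small $x$, and the claim follows from (11).

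By Theorem 13, both $\psi$ and $(\psi,\pi^{\rm MIX})$ are minimal.

On each linear piece of $M_{ij}$, the quantity $x_i+M_{ij}(x_j-x_i)$ equals $x_i$ or $x_j$ plus a constant. Write $w_0=0$. By induction, finitely many hyperplanes of the form $w_i-w_l=\text{const}$ divide the unit cube into cells on each of which every quantity computed in Step 2 equals some $w_i$ plus a constant. The integer translates of these hyperplanes, together with the hyperplanes $w_i\in\mathbb Z$, form a locally finite arrangement. The function $\psi\circ\mathbb P$ is affine on its cells and has at most $m+1$ gradients. By Claim 4 the origin is an isolated zero, so the function does not factor through a linear map to $\mathbb R^{m-1}$. Theorem 14 shows that $\psi$ is extreme.

Finally, suppose that $(\psi,\pi^{\rm MIX})$ is the midpoint of valid pairs $(\phi^1,\pi^1)$ and $(\phi^2,\pi^2)$. Extremality of $\psi$ gives $\phi^1=\phi^2=\psi$. Both pairs are minimal, because their midpoint is. Theorem 13 then gives $\pi^1=\pi^2=\pi^{\rm MIX}$. $\square$

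Claims 2 and 4 imply $\psi\le\phi^{\rm MIX}$. For example, with $r=(\frac14,\frac12,\frac34)$ and $u=(\frac34,\frac12,\frac14)$, Step 2 produces $(\frac1{12},\frac34,\frac12)$, then $(\frac14,\frac34)$, and then $\frac12$. Hence $\psi(u)=\frac13$, whereas $\phi^{\rm MIX}(u)=1$.

For $m=2$ and rational $r$ with $r_1+r_2\le1$, Theorem 15 recovers the inequality of [13]. At the point $a=(1-g_2/2,\ g_1+g_2/2)$ lifted there, Table 1 gives $\psi(a)=g_0g_2/(2D)$, which is the lifting coefficient in Proposition 20 of [13]. Subadditivity gives $\psi\le(\phi^{\rm MIX})^a$. The latter function is minimal by Proposition 22 of [13], so the two coincide.

## 6 Discussion

Theorem 1 answers the question of Dey and Wolsey when strength is measured by the mean coefficient. For a fixed number of rows and a fixed positive tolerance, a bounded number of liftings always suffices. When the number of rows grows, exponentially many may be needed to gain any fixed amount over the coefficient $1$. Theorem 3 does not assert exact minimality, nor does it give an efficient way to find the lifting sequence. The mean also weights all columns equally, so the lower bound does not predict the effect of lifting on a particular tableau.

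Theorem 15 shows that an extreme inequality can be cheap to evaluate even when no bounded number of liftings produces it. It applies to any $m$ tableau rows whose basic variables are integer and whose right-hand sides have distinct nonzero fractional parts. For equally spaced fractional parts, its mean coefficient is $1/2$. By Proposition 11, any $o(m/\log m)$ liftings followed by fill-in leave a mean of at least $1-o(1)$.

Two quantitative questions remain open. One is the dependence of the constants in Theorem 1 on $\mu$. The other is whether polynomially many liftings followed by fill-in suffice to make every mixing inequality minimal.
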